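# Online Directed Multicut Below $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study DIRECTED MULTICUT when the network is known in advance, the source-sink pairs arrive one at a time, and deletions are permanent. Gupta's level-cut rounding gives a competitive ratio of $O(\sqrt n\log n)$ in this setting. We give a randomized polynomial-time algorithm with ratio $O(n^{2/5}\log^7 n)$ against an oblivious adversary. We also prove that every randomized algorithm, even with unlimited running time, has ratio $n^{\Omega(1/(\log\log n)^4)}$ on capacitated acyclic networks.

## 1 Introduction

Let $G=(V,A)$ be a simple directed network with $n$ vertices and positive arc capacities $u_e$. In ONLINE DIRECTED MULTICUT, $G$ is given at the start and pairs $(s_1,t_1),(s_2,t_2),\dots$ arrive one by one. When $(s_i,t_i)$ arrives, we must permanently delete arcs so that no $s_i$-$t_i$ path remains. The sequence is fixed in advance by an oblivious adversary. An algorithm is *$\rho$-competitive* if the expected capacity it deletes is at most $\rho\cdot\mathrm{OPT}$, where OPT is the capacity of a minimum multicut for the whole sequence.

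Offline, Cheriyan, Karloff and Rabani [6] gave an $O(\sqrt{n\log n})$-approximation. This was improved to $O(\sqrt n)$ by Gupta [11], to $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [1], and to $n^{1/3+o(1)}$ by Bodwin and Samborska [5]. Chuzhoy and Khanna [7] showed that the flow-cut gap can be $\tilde\Omega(n^{1/7})$. Online, Alon et al. [2] obtained a polylogarithmic ratio for undirected multicut.

Gupta's rounding has a feature that his paper does not use: it treats the pairs one at a time, in any order. Combined with the online fractional algorithm of [2], it is $O(\sqrt n\log n)$-competitive. We know of no better earlier bound. The later roundings are offline, and Bodwin and Samborska point out that theirs, unlike Gupta's, needs the pairs in random order.

Is $\sqrt n$ the price of not choosing the order? For Gupta's algorithm itself, it is.

PROPOSITION 1.1. *There are networks with no flow-cut gap, each with an optimal fractional solution and an order of the pairs, on which Algorithm II of [11] pays $\Omega(\sqrt n)\cdot\mathrm{OPT}$.*

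For the online problem it is not, but an almost polynomial price is unavoidable.

THEOREM 1.2. *ONLINE DIRECTED MULTICUT has a randomized polynomial-time algorithm that is $O(n^{2/5}\log^7 n)$-competitive against an oblivious adversary.*

THEOREM 1.3. *For all large $n$ there is a capacitated acyclic network on $n$ vertices on which every randomized online algorithm, regardless of running time, has competitive ratio $n^{\Omega(1/(\log\log n)^4)}$.*

A flow-cut gap does not by itself give Theorem 1.3, since the comparison is with the integral optimum. The closest result we know is the unconditional $\exp(\Omega(\sqrt{\log n}))$ bound of Hoppenworth et al. [13] for online directed Steiner network. Our two bounds do not match, and we do not know whether the offline exponent $1/3$ can be reached online.

Section 2 reduces Theorem 1.2 to a rounding problem and proves Proposition 1.1. The two theorems are proved in Sections 3 and 4.

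## 2 Lengths and level cuts

As in [11], a fractional multicut assigns *lengths* $x_e\ge0$ so that every $s_i$-$t_i$ path has length at least 1. Its *volume* is $\sum_e u_ex_e$. Our main task is the following.

THEOREM 2.1. *Suppose that a number $F$ is known, and that the pairs arrive with lengths $x^1\le x^2\le\cdots$ of volume at most $F$, where every $s_i$-$t_i$ path in $G$ has $x^i$-length at least 1. If the pairs and lengths are fixed in advance, a randomized polynomial-time online algorithm separates the pairs at expected cost $O(Fn^{2/5}\log^6 n)$.*

**Proof of Theorem 1.2:** We generate the lengths by the method of [2], ignoring pairs that have no path in $G$. Keep a guess $\beta$, initially $\min_e u_e$, and set $x_e=\beta/(n^2u_e)$. While the current pair has a path $P$ in $G$ with $x(P)<1$, multiply each $x_e$ on $P$ by $1+u_P/u_e$, where $u_P=\min_{e\in P}u_e$. Each update doubles some length below 1, so there are polynomially many.

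Suppose a multicut $M$ has capacity at most $\beta$. An update raises the volume by at most $u_P$, and raises $\sum_{e\in M}u_e\log_2x_e$ by at least $u_P$. The latter sum can rise by at most $\beta\log_2(2n^2)$. So the volume stays at most $F=\beta\log_2(4n^2)$.

We feed these lengths to Theorem 2.1. If the volume would exceed $F$, we double $\beta$ and restart both procedures from the current pair. The phases depend only on the input, and the last guess is at most $2\,\mathrm{OPT}$. Summing over the phases proves the theorem. ∎

Gupta's Algorithm II first deletes the arcs with $x_e\ge1/\sqrt n$. For each pair in turn, it then considers the arcs on surviving $s_i$-$t_i$ paths, and deletes the cheapest level cut at a distance in $[\frac13,\frac23]$ from $s_i$. In the following example, its own deletions keep leading it to new paths.

**Proof of Proposition 1.1:** The vertices are $(y,j)$ with $y\in\mathbb Z_{m+1}$ and $0\le j\le3m$. Layer $j$ consists of the arcs from level $j-1$ to level $j$.

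- For $j=m+k$ with $1\le k\le m$, it has *flat* arcs $(y,j-1)\to(y,j)$ of capacity $m+k$ and *rising* arcs $(y,j-1)\to(y+1,j)$ of capacity $4m-k$.
- Every other layer has only the arcs $(y,j-1)\to(y,j)$, of capacity $5m$.

Round $k=0,\dots,m$ presents the pairs $((y,0),(y+k,3m))$ for all $y$.

Saturating every arc gives a multiflow of value $5m(m+1)$, and any layer is a multicut of this capacity. Hence $x\equiv1/(3m)$ is optimal. Also $x_e<1/\sqrt n$.

Suppose that before round $k<m$ the deleted arcs are exactly the flat arcs of layers $m+1,\dots,m+k$. Each pair of the round then has a unique path, which rises in just those layers. These paths are disjoint, and the cheapest arc of each is its flat arc in layer $m+k+1$. By induction all flat arcs are deleted, at cost at least $m^2(m+1)$. The ratio is at least $m/5=\Omega(\sqrt n)$. ∎

We will use the standard region-growing lemma [10, 14].

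LEMMA 2.2. *Suppose a digraph on at most $n$ vertices has lengths $\ell$ of volume at most $Z$. Put $\nu(v)=Z/n+\sum_{e\text{ incident with }v}u_e\ell_e$. Around any vertex we can find an out-ball $B$ of radius less than $\frac18$ whose leaving arcs have capacity $O(\log n)\,\nu(B)$. The same holds for in-balls and entering arcs.*

*Proof.* Let $\Phi(r)$ be $Z/n$ plus the volume within distance $r$, counting parts of arcs. Then $Z/n\le\Phi\le2Z$, and $\Phi'(r)$ is at least the capacity leaving the ball. So for some $r<\frac18$ this capacity is $O(\log n)\Phi(r)$. Finally, $\Phi(r)\le\nu(B)$. ∎

## 3 An online algorithm

We combine random level cuts with cuts maintained around a few random vertices, called *centers*. If many level cuts are needed, their witness paths cross so often that some witness has many short detours. One such detour passes through a center, and then the pair was already separated.

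The capped lengths in (d) below, and the idea of counting triangles of witness paths, are adapted from [5]. The centers replace the random order used there. The auxiliary lengths $y$ ensure that most detours stay short as $x$ grows.

The *fallback rule* deletes every arc with $x_e\ge1/n$. It separates all pairs at total cost at most $nF$, so we may assume that $n$ is large. Set
$$K=\lceil\log_2(2n^3)\rceil,\qquad L=\lceil n^{2/5}K^3\rceil,\qquad T=Ln^2,$$
$$Z=4000K^3F,\qquad \theta=Z/n^2,\qquad \gamma=Z/(12TLK).$$

The *live graph* consists of the arcs not yet deleted. Let $H(p,q)$ be its subgraph induced by the vertices that are reachable from $p$ and can reach $q$. Any live path between two vertices of $H(p,q)$ stays inside it.

**Algorithm I:** Delete all arcs with $u_e\le\theta$. Choose $L$ independent uniform vertices as centers. Set $y_e=Z/(3n^2u_e)$, and throughout write $\ell=x+y$.

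When $(s_i,t_i)$ arrives, set $x=x^i$ and perform (a). Then repeat the following: perform (b), stop if $s_i$ no longer reaches $t_i$, and otherwise perform one *step*, consisting of (c)–(f). After $T$ steps in total, switch permanently to the fallback rule.

We check in (e) that $\ell$ always has volume at most $Z$. Define $\nu$ from $\ell$ on all of $G$, as in Lemma 2.2. It only increases, and $\nu(V)\le3Z$.

**(a) Fence the centers.** Here distances are $x$-distances in all of $G$, including deleted arcs. Each center $c$ has a set $O_c$, initially empty. While some $t\notin O_c$ has $\operatorname{dist}(c,t)>\frac14$, apply Lemma 2.2 to $G-O_c$, with lengths $x$ and bound $F$, to get an in-ball around $t$. Delete its entering arcs in $G-O_c$, and add the ball to $O_c$.

No live arc enters $O_c$. Every vertex of $O_c$ is, and remains, at distance more than $\frac18$ from $c$. We do the same with all arcs reversed. Consequently:

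> (1) If $\operatorname{dist}(c,v)\le\frac18$ and $v$ reaches $t$ in the live graph, then $\operatorname{dist}(c,t)\le\frac14$. If $\operatorname{dist}(v,c)\le\frac18$ and $s$ reaches $v$ in the live graph, then $\operatorname{dist}(s,c)\le\frac14$.

The balls for one center and one direction are disjoint, so (a) costs $O(LKF)$ over the whole run.

**(b) Clean.** From here to (f), distances refer to the live graph. Delete all arcs with $\ell_e\ge1/(4L)$. This costs at most $4LZ$ in total.

While some strong component contains $a,b$ at $\ell$-distance more than $\frac14$, use Lemma 2.2 inside the component to grow an out-ball around $a$ and an in-ball around $b$. These are disjoint. Take the one with fewer vertices, and delete its leaving or entering arcs in the component, respectively. The component of each of its vertices shrinks by at least half, so the total cost is $O(K^2Z)$.

**(c) Choose a minimal pair.** Among the pairs $p,q$ in $H(s_i,t_i)$ whose $\ell$-distance is finite and at least 1, choose one for which $H=H(p,q)$ has the fewest vertices. The pair $s_i,t_i$ is a candidate. We claim:

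> (2) If $a$ reaches $b$ in $H$, then the $\ell$-distance from $a$ to $b$ is at most 2.

This is clear if $a$ and $b$ are in one strong component. Otherwise, let $(b',b'')$ be the arc on which an $a$-$b$ path enters the component of $b$. Then $q$ does not reach $b'$, so $H(a,b')$ is smaller than $H$. By minimality the distance from $a$ to $b'$ is less than 1, and (2) follows from (b).

**(d) Choose capped lengths.** For $\lambda\in[\frac12,1]$, consider the following program on $H$.
$$\text{(LP1)}\qquad g(\lambda)=\min\Big\{\sum_e u_ew_e:\ 0\le w\le\ell,\ \ w(P)\ge\lambda\ \text{ for all $p$-$q$ paths }P\Big\}.$$
Its dual ranges over $p$-$q$ path flows $f$, with value $|f|$ and arc loads $f_e$.
$$\text{(LP2)}\qquad g(\lambda)=\max_f\Big\{\lambda|f|-\sum_e\ell_e\max(f_e-u_e,0)\Big\}.$$

Since $g(\lambda)\ge\lambda\theta$ and $g(1)\le Z$, we have $g(1)/g(\frac12)\le2^K$. So some $\lambda=\frac12+\frac j{2K}$ with $0\le j<K$ satisfies $g(\lambda+\frac1{2K})\le2g(\lambda)$. Fix this $\lambda$ and optimal solutions $w,f$. By (LP2), $g(\lambda+\frac1{2K})\ge g(\lambda)+\frac{|f|}{2K}$. Therefore
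$$\theta\le g(\lambda)/\lambda\le|f|\le2Kg(\lambda).\tag{3}$$
By complementary slackness, every flow path has $w$-length exactly $\lambda$, and $f_e\ge u_e$ whenever $w_e>0$. Let $\varphi(v)$ be the $w$-distance from $p$ to $v$ in $H$.

**(e) Sample a witness.** Choose a flow path $P$ with probability $f(P)/|f|$, and a uniform $\sigma\in[0,1)$. For $0\le j<L$, take the arc $e=(a,b)$ of $P$ with $\varphi(a)\le(j+\sigma)\lambda/L<\varphi(b)$. Call its head the *mark* $a_j$, and declare this mark *active* with probability $u_e/f_e$. The sequence $a_0,\dots,a_{L-1}$ is the *witness* of the step.

Since $w_e<\lambda/(2L)$, the marks are distinct, and
$$\varphi(a_k)-\varphi(a_j)\ge(k-j)\lambda/(2L)\qquad(j<k).\tag{4}$$
An arc $e$ yields an active mark with probability $Lu_ew_e/(\lambda|f|)$. With (3), this gives
$$\Pr[v\text{ is an active mark}]\le\frac{2L\nu(v)}{|f|},\qquad \mathbb E[\text{number of active marks}]\ge\frac L{2K}.\tag{5}$$

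For each $j$ and each $0\le b<K$, round $j$ down and up to multiples $j^-,j^+$ of $2^b$. Take $\ell$-shortest live paths from $a_{j^-}$ to $a_j$ and, if $j^+<L$, from $a_j$ to $a_{j^+}$. These are the *connectors* of $a_j$. Any interval $[j,k]$ of positions contains exactly one multiple of some such $2^b$. Hence a connector of $a_j$ followed by a connector of $a_k$ leads from $a_j$ to $a_k$.

For each connector in turn, multiply $y_e$ by $1+\gamma/u_e$ on all its arcs. Within one step, lengths grow by a factor of at most $(1+\gamma/\theta)^{2LK}\le\frac32$. So by (2), each connector adds at most $3\gamma$ to the volume. The volume of $\ell$ thus never exceeds $F+Z/3+6TLK\gamma\le Z$.

**(f) Cut.** With probability $\theta/|f|$, choose a uniform $r\in[0,\lambda)$ and delete all arcs $(a,b)$ of $H$ with $\varphi(a)\le r<\varphi(b)$. This destroys every live $v$-$v'$ path with $v,v'\in H$ and $\varphi(v)\le r<\varphi(v')$. By (3), the expected cost is at most $\theta$.

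This completes the algorithm, which runs in polynomial time. Apart from the fallback rule, its expected cost is
$$O(Z+LKF+LZ+K^2Z+T\theta)=O(LZ)=O(Fn^{2/5}\log^6n).$$
It remains to show that $T$ steps are completed with probability only $O(1/n)$.

Let $x^*$ be the last length vector of the input, and let $\operatorname{dist}^*$ be its distance in $G$. Neither depends on our random choices. Define
$$I(v,v')=\{z:\operatorname{dist}^*(v,z)\le\tfrac18\ \text{ and }\ \operatorname{dist}^*(z,v')\le\tfrac18\}.$$
A mark is *good* if it is active and all its connectors have $x^*$-length at most $\frac1{32}$. Thus:

> (6) If a good mark $v$ precedes a good mark $v'$ on a witness, then $\operatorname{dist}^*(v,v')\le\frac1{16}$.

Using the final $\nu$, put $\mu(v)=n\nu(v)/Z$, so that $\mu(v)\ge1$ and $\mu(V)\le3n$. Put $J=nK/L$ and $R=24KL^2n$.

LEMMA 3.1. *With probability $1-O(1/n)$, the following all hold.*

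1. *If $T$ steps are completed, there are at least $TL/(8K)$ good marks.*
2. *If $v,v'$ are marks of one witness, then $|I(v,v')|\le J$.*
3. *For all $v,v'$ and $k\ge1$, at most $R\min(\mu(v),\mu(v'))/k$ witnesses have $v$ and $v'$ as active marks with $v'$ at least $k$ positions after $v$.*

*Proof.* For part 1, (5) and Azuma's inequality show that $T$ steps are completed with fewer than $TL/(4K)$ active marks with probability $\exp(-\Omega(T/K^2))$. If $N_e>0$ connectors use the arc $e$, the volume bound gives $(1+\gamma/u_e)^{N_e}\le3n^2$. Since $\gamma\le u_e$, we get $N_e\le Ku_e/\gamma$. The total $x^*$-length of the connectors is therefore at most $KF/\gamma$. So at most $32KF/\gamma<TL/(8K)$ of them are longer than $\frac1{32}$.

For part 2, with probability at least $1-n^2e^{-K}\ge1-1/n$, every set $I(v,v')$ of size more than $J$ contains a center. Suppose $v,v'$ are marks produced while serving $(s_i,t_i)$, and $c\in I(v,v')$ is a center. At that time $s_i$ reached $v$ and $v'$ reached $t_i$ in the live graph. Since $x^i\le x^*$, property (1) puts $t_i$ within $x^i$-distance $\frac12$ of $s_i$, a contradiction.

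For part 3, fix $v,v',k$, and condition on the history up to (e) in some step. Let $E$ be the event that this step's witness is counted. If $E$ is possible, then $v$ currently reaches $v'$. By (4), the step then separates them with probability at least $\theta k/(2L|f|)$.

Using the current $\nu$, let
$$\xi=\mathbf 1_E\cdot\frac{\theta k}{4L^2\min(\nu(v),\nu(v'))}\in[0,1].$$
By (5), the conditional mean of $\xi$ is at most the probability that this step destroys the last $v$-$v'$ path. That happens at most once. Hence, from any moment on, the expected sum of all future $\xi$ is at most 1.

By Markov's inequality, the future sum reaches 2 with probability at most $\frac12$. Applying this repeatedly gives $\Pr[\sum\xi\ge6K]\le2^{-2K}\le n^{-6}$. Since $\nu$ only increases, a union bound over the at most $n^3$ triples proves part 3. ∎

**Proof of Theorem 2.1:** Suppose that the conclusions of Lemma 3.1 hold and $T$ steps are completed. We derive a contradiction.

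Let $h=\lfloor L/(48K)\rfloor$. A good mark is *early* if at least $3h$ good marks follow it on its witness. The total number $M$ of early marks satisfies $TL/(16K)\le M\le TL$. Two witnesses *meet* if some vertex is an early mark of both. Witnesses of different steps are counted separately.

*No witness meets many witnesses.* Fix a witness $\pi$, and suppose it meets $N$ witnesses. For each such witness $b$, choose a common early mark $v_b$. Call the next $h$ good marks of $b$ its *middles*, and the last $h$ good marks its *targets*. Every target is at least $h$ positions after every middle.

Consider the $N_t$ of these witnesses that have a given vertex $t$ as a target. If $N_t>0$, let $a$ be one for which $v_a$ comes first on $\pi$. For any of them, say $b$, and any middle $z$ of $b$, (6) gives
$$\operatorname{dist}^*(v_a,z)\le\operatorname{dist}^*(v_a,v_b)+\operatorname{dist}^*(v_b,z)\le\tfrac18,\qquad\operatorname{dist}^*(z,t)\le\tfrac1{16}.$$
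So $z\in I(v_a,t)$. Both $v_a$ and $t$ are marks of $a$, so this set has at most $J$ vertices. By part 3 of the lemma, each $z$ arises from at most $R\mu(t)/h$ witnesses $b$. Thus $hN_t\le JR\mu(t)/h$. Summing over $t$ and using $\sum_tN_t=hN$ gives
$$N\le\frac{3nJR}{h^3}=O\!\left(\frac{K^5n^3}{L^2}\right).\tag{7}$$

*Some witness meets many witnesses.* Let $\deg(v)$ count the witnesses in which $v$ is early, and let $\deg(v,v')$ count those in which both vertices are early. Put $\mu'(v)=\mu(v)+n\deg(v)/(TL)$. Then $\mu'(V)\le4n$ and $\deg(v)/\mu'(v)\le TL/n\le R$.

For witnesses $a,b$, let $X_{ab}$ be the sum of $1/\mu'(v)$ over their common early marks. By Cauchy–Schwarz,
$$\sum_{a,b}X_{ab}=\sum_v\frac{\deg(v)^2}{\mu'(v)}\ge\frac{M^2}{4n}.$$
On the other hand,
$$\sum_{a,b}X_{ab}^2=\sum_{v,v'}\frac{\deg(v,v')^2}{\mu'(v)\mu'(v')}.$$
The terms with $v=v'$ contribute at most $RM$.

For $v\ne v'$, split $\deg(v,v')$ into at most $2K$ classes, according to which vertex comes first and to the range $[k,2k)$, with $k$ a power of two, containing the difference of their positions. The counts $c(v,v')$ in one class satisfy $\sum_{v,v'}c(v,v')\le kM$. By part 3 of the lemma, they also satisfy $c(v,v')\le R\mu'(v)\mu'(v')/k$. So each class has $\sum c(v,v')^2/(\mu'(v)\mu'(v'))\le RM$. Cauchy–Schwarz over the classes now gives $\sum X_{ab}^2\le5K^2RM$.

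The number of pairs with $X_{ab}>0$ is at least $(\sum X_{ab})^2/\sum X_{ab}^2$. Dividing by $T$, some witness meets at least
$$\frac{M^3}{80K^2n^2RT}=\Omega\!\left(\frac{L^3n}{K^6}\right)\tag{8}$$
witnesses.

Together, (7) and (8) give $L^5=O(K^{11}n^2)$. But $L^5\ge K^{15}n^2$, a contradiction for large $n$. So the fallback rule is used with probability $O(1/n)$, and adds $O(F)$ to the expected cost. ∎

## 4 A lower bound

The notation of Section 3 is not used here. We first show that directed multicut can simulate a general covering game, and then build a hard instance of that game.

A *formula game* has a set $U$ of elements with positive costs, and a known list of $k$ *formulas*. A formula is a nonempty family of at most $r$ nonempty subsets of $U$, called *terms*. A set *satisfies* the formula if it contains one of its terms. Some formulas are presented online, and the player must permanently buy elements to satisfy each.

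The next lemma builds on the labeling construction of Chuzhoy and Khanna [7]; see also [4]. We add random roles so that the terms may overlap.

LEMMA 4.1. *For every formula game there are a set $\Lambda$, an acyclic network with $\mathrm{poly}(|U|,k,r)$ vertices, and a set of source-sink pairs for each formula, with the following properties. There is one arc $(e,\alpha)$ for each $e\in U$ and $\alpha\in\Lambda$, whose capacity is the cost of $e$. All other arcs are undeletable. Moreover:*

1. *If $S$ satisfies a formula, then $S\times\Lambda$ separates its pairs.*
2. *If $M\subseteq U\times\Lambda$ separates its pairs, then $M_\alpha=\{e:(e,\alpha)\in M\}$ satisfies the formula for all but a $1/(4k)$ fraction of $\alpha\in\Lambda$.*

*Proof.* Repeat terms so that each formula has exactly $r$. Let $\varepsilon=1/(4k)$. Give each formula $16r/\varepsilon$ *types* of its own, and number all the types $1,\dots,Q$. Put $N=12r^2/\varepsilon$ and $\Lambda=[N]\times[NQ]\times[NQ^2]$.

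A *line of type $i$* is a maximal progression in $\Lambda$ with difference $(1,i,i^2)$. The lines of one type partition $\Lambda$. Counting their first points shows that there are at most $3|\Lambda|/N$ of them. For each type, give each point of $\Lambda$ an independent uniform *role* in $[r]$.

Start with vertices $U\times\Lambda$. For each line of each type, let $T_1,\dots,T_r$ be the terms of its formula. Let $W_j$ consist of the vertices $(e,\alpha)$ such that $e\in T_j$ and $\alpha$ is a point of the line with role $j$. Add a new pair $(s,t)$, with arcs from $s$ to all of $W_1$ and from all of $W_r$ to $t$. Add an arc from $(e,\alpha)\in W_j$ to $(e',\alpha')\in W_{j+1}$ whenever $\alpha'$ is later on the line than $\alpha$. Finally, split each vertex $(e,\alpha)$ into an arc. The network is acyclic.

The function $i^2\alpha_1-2i\alpha_2+\alpha_3$ is constant on each line of type $i$. Along an arc of type $i'$ it changes by a positive multiple of $(i-i')^2$. Hence a path joining the pair of a line uses only that line's arcs, and visits $W_1,\dots,W_r$ in order. It uses an element of every term, which proves part 1.

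For part 2, fix a formula and a set $B\subseteq\Lambda$ with $|B|\ge\varepsilon|\Lambda|$. Say that a line *succeeds* if it contains points of $B$ with roles $1,\dots,r$ in order. By a greedy scan, a line with $b\ge2r^2$ points of $B$ fails with probability
$$\Pr[\mathrm{Bin}(b,1/r)<r]\le e^{-b/(8r)}.$$
In each type, the lines with fewer than $2r^2$ points of $B$ hold at most $6r^2|\Lambda|/N\le|B|/2$ of them. So all lines of the formula's types fail with probability at most $e^{-|\Lambda|}$. By a union bound, we can fix the roles so that every such $B$ has a successful line.

Now let $B$ be the set of $\alpha$ for which $M_\alpha$ does not satisfy the formula. At such a point, every term has an undeleted element. A successful line would therefore have a surviving $s$-$t$ path. Hence $|B|<\varepsilon|\Lambda|$. ∎

To make an arc undeletable, give it more capacity than all of $U\times\Lambda$ together. An algorithm about to delete it does better by deleting $U\times\Lambda$.

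Our hard game hides a polynomial and reveals one of its values in each round. The optimum buys the table of this polynomial once, whereas the player must buy half a table in every round. The formulas use recursive degree reduction, as in low-error PCPs [8, 9]. We need the low-degree test of Arora and Sudan [3], in the form given in [12, Theorem 1.5]. Throughout, degree means total degree.

THEOREM 4.2 ([12]). *There is a constant $\tau>0$ such that the following holds whenever $\varepsilon>\varepsilon_0>(\Delta/q)^\tau$. Let $\phi:\mathbb F_q^m\to\mathbb F_q$, and assign to each line a polynomial of degree at most $\Delta$. Suppose that at a random point of a random line, $\phi$ agrees with the line's polynomial with probability at least $\varepsilon$. Then $\phi$ agrees with some $m$-variate polynomial of degree at most $\Delta$ on at least an $\varepsilon-\varepsilon_0$ fraction of $\mathbb F_q^m$.*

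Let $d$ be large and $D=\lceil\log_2\log_2d\rceil$. Let $\mathbb F$ be a prime field of size $q\in[d^{CD},2d^{CD}]$, where $C$ is a sufficiently large constant.

A *random surface* through points $P_1,\dots,P_c\in\mathbb F^8$ is a map $\gamma(s,t)=\kappa(s)+t\omega$. Here $\omega$ is a uniform nonzero vector, and $\kappa$ is the curve of degree at most $c$ with $\kappa(i)=P_i$ and with $\kappa(0)$ uniform. A *probe* is a uniform pair $(s,t)$ with $s\notin\{1,\dots,c\}$. For such $s$, the map $\gamma(s,\cdot)$ traces a uniform line, and $\gamma(s,t)$ is a uniform point on it.

We need the following list-decoding form of the test.

LEMMA 4.3. *Let $\Delta,b\le d^{10D}$ be positive integers, and let the sets $Y(p)\subseteq\mathbb F$, for $p\in\mathbb F^8$, have average size at most $d^3$. There is a set $\mathcal L=\mathcal L(Y,\Delta,b)$ of at most $6d^8b$ polynomials of degree at most $\Delta$ with the following property.*

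*Fix $P_1,\dots,P_c$ with $1\le c\le D$. Assign to each surface $\gamma$ a set $\mathcal G(\gamma)$ of at most $b$ bivariate polynomials of degree at most $\Delta$. Then, with probability at least $1-3/d$ over the surface and the probe, every $g\in\mathcal G(\gamma)$ with $g(s,t)\in Y(\gamma(s,t))$ equals $G\circ\gamma$ for some $G\in\mathcal L$.*

*Proof.* Put $\eta=1/(3d^5b)$. Let $\mathcal L$ consist of the polynomials $G$ of degree at most $\Delta$ with $G(p)\in Y(p)$ on at least an $\eta$ fraction of points. Two of them agree on at most a $\Delta/q$ fraction. If there were $m=6d^8b$ of them, the average size of $Y(p)$ would be at least $m\eta-m^2\Delta/q>d^3$. This bounds $|\mathcal L|$.

Let $Y'(p)=Y(p)\setminus\{G(p):G\in\mathcal L\}$ if $|Y(p)|\le d^4$, and let $Y'(p)=\emptyset$ otherwise. Write $p=\gamma(s,t)$. The conclusion can fail in only three ways:

- $|Y(p)|>d^4$. This has probability at most $1/d$.
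- Some $g\in\mathcal G(\gamma)$ agrees at the probe with a different polynomial $G\circ\gamma$, where $G\in\mathcal L$. This has probability at most $b|\mathcal L|\cdot2D\Delta/q\le1/d$.
- Some $g\in\mathcal G(\gamma)$ has $g(s,t)\in Y'(p)$.

Suppose the last event has probability more than $1/d$. Choose $\phi(p)$ uniformly from $Y'(p)$, and put $\phi(p)=p_1^{\Delta+1}$ where $Y'(p)$ is empty. Also choose $g$ uniformly from $\mathcal G(\gamma)$ when this set is nonempty. Then $g(s,t)=\phi(p)$ with probability at least $3\eta$. So for some fixed $\phi$, the best polynomials on lines have average agreement at least $3\eta$ with $\phi$.

Theorem 4.2, with $\varepsilon_0=\eta$, gives a polynomial $G$ of degree at most $\Delta$ with agreement at least $2\eta$. It agrees with $p_1^{\Delta+1}$ on at most a $(\Delta+1)/q\le\eta$ fraction of points. Thus $G(p)\in Y'(p)$ on at least an $\eta$ fraction. This puts $G$ in $\mathcal L$, contradicting the definition of $Y'$. ∎

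**The game.** Define $d_0=d$, $h_j=\lfloor(Dd_j)^{1/4}\rfloor+1$ and $d_{j+1}=8(h_j-1)$. By induction, $d_j\le16D^{1/3}d^{4^{-j}}$. In particular, $h_j\le d$ and $d_D\le32D^{1/3}$. With $h=h_j$, let
$$\psi_j(s,t)=(s,s^h,s^{h^2},s^{h^3},t,t^h,t^{h^2},t^{h^3}).$$
Writing exponents in base $h$ expresses every bivariate polynomial of degree at most $Dd_j$ as $G'\circ\psi_j$, where $G'$ has degree at most $d_{j+1}$.

A *descent* for $z\in[d]$ starts with one *anchor*, the point $\bar z=(z,0,\dots,0)$. At depth $j=0,\dots,D-1$ it has $j+1$ anchors. It chooses a random surface $\gamma_j$ through them and a probe $(s_j,t_j)$, and sets $p_j=\gamma_j(s_j,t_j)$. The anchors at depth $j+1$ are
$$\psi_j(1,0),\ \dots,\ \psi_j(j+1,0),\ \psi_j(s_j,t_j).$$
The *node* visited at depth $j$ is $N_j=(\gamma_0,\dots,\gamma_{j-1})$. Thus $N_{j+1}$ is determined before the probe $(s_j,t_j)$ is chosen. We call $N_0$ the *root*, and the nodes at depth $D$ *leaves*.

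Let $\pi(N)$ be the probability that a descent for a uniform $z$ visits $N$. The elements belong to the nodes with $\pi(N)>0$:

- A non-leaf $N$ has elements $(N,p,v)$ for $p\in\mathbb F^8$ and $v\in\mathbb F$, each of cost $\pi(N)/q^8$.
- A leaf $N$ has an element $(N,G)$ of cost $\pi(N)$ for each 8-variate polynomial $G$ of degree at most $d_D$.

There is one formula for each $z\in[d]$, each $a\in\mathbb F$ and each descent for $z$. It has one term for each $G$ of degree at most $d_D$ that takes the value $a$ at the first anchor at depth $D$. If $G$ takes the values $a,v_0,\dots,v_{D-1}$ at the anchors at that depth, the term is
$$\{(N_D,G)\}\cup\{(N_j,p_j,v_j):0\le j<D\}.$$

The adversary chooses a uniform univariate polynomial $f$ of degree less than $d$. In round $z=1,\dots,d$, it presents all formulas with this $z$ and with $a=f(z)$.

LEMMA 4.4. *For every $f$, some set of cost $D+1$ satisfies all presented formulas. Every deterministic player, with probability at least $\frac34$, either spends at least $d/2$ or ends some round with one of its formulas unsatisfied.*

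*Proof.* Give the root the polynomial $f(X_1)$. If a node at depth $j$ has polynomial $G$, give its child along $\gamma$ a polynomial $G'$ of degree at most $d_{j+1}$ with $G'\circ\psi_j=G\circ\gamma$. Buy the table of values at each non-leaf, and the polynomial itself at each leaf. This costs 1 per depth. Along any descent, a child inherits its parent's values at the anchors and at $p_j$. So every presented formula is satisfied.

For the second claim, put $\Delta_D=d$ and $b_D=d^3$, and then $\Delta_j=d^3\Delta_{j+1}$ and $b_j=6d^8b_{j+1}$. All these numbers are at most $d^{10D}$.

Consider a round $z$ at whose end the player has spent at most $d$ and has satisfied the round's formulas. The *size* of a node $N$ is the amount spent on it by then, divided by $\pi(N)$. The expected total size along a descent for $z$ is at most $d^2$. So, with probability at least $1-1/d$, all its nodes have size at most $d^3$.

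Give each node a list of polynomials as follows.

- A node of size more than $d^3$ gets the empty list.
- Any other leaf gets its purchased polynomials.
- Any other node at depth $0<j<D$ gets $\mathcal L(Y,\Delta_j,b_{j+1})$, where $Y(p)$ is the set of values purchased at $p$.
- The root gets $\mathcal L(Y,\Delta_0,b_1)$, where $Y$ records only the purchases made *before* round $z$.

The root's list is determined by $f(1),\dots,f(z-1)$, and $f(z)$ is uniform given these values. Hence, except with probability $db_0/q\le\frac14$, in no such round does the root's list contain a $G$ with $G(\bar z)=f(z)$. Assume this from now on.

At each depth $j<D$ of a descent, apply Lemma 4.3, with $\mathcal G(\gamma)$ consisting of the polynomials $G'\circ\psi_j$ for $G'$ in the list of the child along $\gamma$. With probability at least $1-(3D+1)/d\ge\frac12$, all nodes have size at most $d^3$ and the lemma's conclusion holds at every depth. Fix such a descent and a purchased term of its formula, with values $a=f(z),v_0,\dots,v_{D-1}$.

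We claim that for $j=D,\dots,1$, the list of $N_j$ contains a polynomial with values $a,v_0,\dots,v_{j-1}$ at the anchors of depth $j$. This holds at the leaf. Suppose $G'$ is such a polynomial at depth $j+1$, where $j\ge1$, and let $g=G'\circ\psi_j$. Then $g(s_j,t_j)=v_j$ is a purchased value at $p_j$. So $g=G\circ\gamma_j$ for some $G$ in the list of $N_j$. The values of $G$ at the anchors are $g(1,0),\dots,g(j+1,0)$, as required.

If $(N_0,p_0,v_0)$ had been bought before this round, the same argument at the root would give a listed $G$ with $G(\bar z)=a$. So this element is new. Since $p_0$ is uniform, at least half of the points of $\mathbb F^8$ receive a new element at the root. The round therefore costs at least $\frac12$, and $d$ such rounds cost at least $d/2$. ∎

**Proof of Theorem 1.3:** Apply Lemma 4.1 to this game, and present the pairs of each presented formula. Then $\mathrm{OPT}\le(D+1)|\Lambda|$.

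Fix a deterministic multicut algorithm, and let $M$ be its growing set of deleted arcs. For each $\alpha$, the sets $M_\alpha$ define a deterministic player. For uniform $\alpha$, this player satisfies all formulas on time with probability at least $\frac34$, by part 2 of Lemma 4.1. By Lemma 4.4, it therefore spends at least $d/2$ with probability at least $\frac12$ over $f$ and $\alpha$. The algorithm's expected cost is thus at least $d|\Lambda|/4$.

Averaging over its random choices, every randomized algorithm has ratio at least $d/(4(D+1))$ on the sequence given by some $f$.

There are $q^{O(D)}$ descents, and at most $q^{(d_D+1)^8}\le q^{O(D^3)}$ polynomials at a leaf. So the network has $d^{O(D^4)}$ vertices. Given $n$, take $d=\lfloor n^{c/(\log\log n)^4}\rfloor$ for a small constant $c>0$, and pad with isolated vertices. ∎

## References

[1] A. Agarwal, N. Alon, and M. Charikar. Improved approximation for directed cut problems. In *STOC*, 2007.

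[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4), 2006.

[3] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23(3), 2003.

[4] G. Bodwin, G. Hoppenworth, and O. Trabelsi. Bridge girth: a unifying notion in network design. In *FOCS*, 2023.

[5] G. Bodwin and L. Samborska. Improved upper bounds for the directed flow-cut gap. arXiv:2604.03412, 2026.

[6] J. Cheriyan, H. Karloff, and Y. Rabani. Approximating directed multicuts. In *FOCS*, 2001.

[7] J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM*, 56(2), 2009.

[8] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: toward a polynomially-small error-probability. *Computational Complexity*, 20(3), 2011.

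[9] I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *STOC*, 2015.

[10] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2), 1996.

[11] A. Gupta. Improved results for directed multicut. In *SODA*, 2003.

[12] P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan. An improved line-point low-degree test. arXiv:2311.12752, 2023.

[13] G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605, 2026.

[14] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.
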